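# Globally Exact Merit Functions for Nonlinear Programming with Two-Sided Constraints: When They Exist and How Many Multipliers They Need

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a problem with two-sided constraints has an exact merit function with compact level sets and no spurious stationary point anywhere in a prescribed open domain. We assume that the feasible set is compact and that the active gradients are linearly independent on it. We prove that such functions exist for all objectives if and only if the feasible set is a deformation retract of the domain. In that case, with at least four primal variables, one scalar multiplier suffices, whatever the number of constraints. This multiplier cannot always be removed, even if nonsmooth penalties are allowed. For convex domains of dimension at least three we determine the least number of multipliers for every such feasible set. We also find the number of spurious nondegenerate stationary points that is unavoidable, for the worst objective, on a convex domain. The results are existence theorems, and the criterion is undecidable for polynomial constraints.

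**Keywords:** nonlinear programming, exact augmented Lagrangian, exact penalty function, spurious stationary points, two-sided constraints

## 1. Introduction and assumptions

The subject of this paper is the problem

$$\min\ f(x)\quad\text{subject to}\quad l\le g(x)\le u,\tag{P}$$

where $f$ and $g=(g_1,\dots,g_m)$ are of class $C^2$ on a given open set $\mathcal S\subseteq\mathbb R^n$, and $l_i<u_i$ are real numbers. Let $\mathcal F\subset\mathcal S$ be the feasible set and $\Pi$ the projection onto the box $[l,u]$. We measure infeasibility by

$$\rho(x)=g(x)-\Pi(g(x)),\qquad v(x)=\tfrac12\|\rho(x)\|^2 .$$

With $L=f+\lambda^\top g$, a *KKT pair* is a pair $(x,\lambda)\in\mathcal F\times\mathbb R^m$ such that $\nabla_xL=0$, $\lambda_i>0$ only if $g_i(x)=u_i$, and $\lambda_i<0$ only if $g_i(x)=l_i$. We then call $x$ a *KKT point*.

Di Pillo, Liuzzi, Lucidi and Palagi [6], developing the approach of [4], constructed a smooth exact augmented Lagrangian $L_b$ for (P) with $m$ multipliers instead of $2m$. To exclude infeasible stationary points they need one of two hypotheses. Either a feasible point is known and attention is confined to its level set, or $\mathcal S$ is bounded, the constraints blow up at its boundary, and

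$$\nabla v(x)\neq0\qquad\text{for all }x\in\mathcal S\setminus\mathcal F.\tag{1}$$

Qualifications imposed at infeasible points are customary in this theory [5, 7, 9, 14], and without them spurious stationary points do occur [10]. They are only sufficient, and they depend on how the constraints are written. The necessary and sufficient conditions of [8] concern global minimizers alone, whereas descent methods compute stationary points.

We therefore ask which problems admit a merit function that is exact on its whole domain, and how many multipliers it needs. The following assumptions are in force throughout.

**Assumption H1.** The set $\mathcal F$ is nonempty and compact.

**Assumption H2.** At each point of $\mathcal F$ the gradients of the active constraints are linearly independent.

**Definition 1.1.** A *merit function with $k$ multipliers* is a locally Lipschitz function $P:\mathcal S\times\mathbb R^k\to\mathbb R$ whose level sets $\{P\le c\}$ are all compact. It is *globally exact* if:

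- (E1) the map $(x,y)\mapsto x$ is a bijection from its stationary points onto the KKT points, and $P(x,y)=f(x)$ at every stationary point;
- (E2) a stationary point $(x,y)$ is a local (global) minimizer if and only if $x$ is a local (global) solution of (P).

Stationarity is meant in Clarke's sense. Any auxiliary variable counts as a multiplier, and exact penalty functions correspond to $k=0$. Our negative results hold under much weaker requirements, modelled on Propositions 3.1 and 4.4 of [6].

**Definition 1.2.** A family $\{P_\epsilon\}$, $0<\epsilon\le\bar\epsilon$, of merit functions with $k$ multipliers is *admissible* if:

- (F1) for some continuous $y:\mathcal F\to\mathbb R^k$, the values $P_\epsilon(x,y(x))$ are bounded above uniformly in $x\in\mathcal F$ and $\epsilon$;
- (F2) for each $c$ and each neighborhood $\mathcal U$ of $\mathcal F$, we have $\{P_\epsilon\le c\}\subset\mathcal U\times\mathbb R^k$ for small $\epsilon$;
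- (F3) for each compact $\mathcal K\subset\mathcal S\times\mathbb R^k$ and small $\epsilon$, every stationary point with $P_\epsilon(x,y)\le\max_{\mathcal K}P_\epsilon$ satisfies $x\in\mathcal F$ and $P_\epsilon(x,y)=f(x)$.

Recall that $\mathcal F$ is a *deformation retract* of $\mathcal S$ if $\mathcal S$ can be deformed continuously, within itself, onto $\mathcal F$ while the points of $\mathcal F$ stay fixed. Under H1 and H2 we prove the following.

- Globally exact merit functions exist for all objectives if and only if $\mathcal F$ is a deformation retract of $\mathcal S$. They can then be taken of class $C^1$, with one multiplier if $n\ge4$. Otherwise no objective has an admissible family (Theorem 6.1).
- If the condition holds and $n+m\ge5$, there is a globally exact function of $(x,\lambda)$ that coincides with $L_b$ near all KKT pairs (Theorem 6.2).
- For convex $\mathcal S$ and $n\ge3$, the topology of $\mathcal F$ and $\partial\mathcal F$ determines the least number of multipliers (Theorem 6.3). For each $n\ge4$ it equals one for some polynomial constraint (Proposition 6.4). In this sense exact augmented Lagrangians are strictly more powerful than exact penalty functions.
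- For convex $\mathcal S$, an explicit topological invariant gives the unavoidable number of spurious nondegenerate stationary points, in the worst case over objectives (Theorem 6.5).

Our functions are explicit near $\mathcal F$ but not far from it. Proposition 6.6 shows that no general semialgebraic formula can remove this limitation.

The topological tools are classical. That an attractor constrains the topology of its basin is well known in stability theory [22, 29], and our necessity proof adapts this principle. The argument for $k=0$ is related to McMillan's cellularity criterion [18]. Simplifying a manifold by adding Euclidean factors goes back to Mazur [17] and Stallings [27], and we do it through a theorem of Siebenmann [25]. Smale's theory was used in [13] to obtain navigation functions without spurious minima. To our knowledge, the characterization of global exactness and the separation between the two classes of merit functions are new.

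As for notation, $\nabla g$ is the $n\times m$ matrix of constraint gradients and $C$ is a constant independent of $\epsilon$ that may change from line to line. The symbol $\simeq$ denotes homotopy equivalence. Simply connected spaces are understood to be connected.

## 2. The merit functions

We first fix a neighborhood of $\mathcal F$ on which the constraints are well behaved. The proof is in Appendix A.1.

**Proposition 2.1.** *There are positive numbers $\delta,\sigma,\kappa$ and an open set $\mathcal N\supset\mathcal F$, with compact closure in $\mathcal S$, such that:*

(a) *$v<\delta$ on $\mathcal N$ and $v=\delta$ on $\partial\mathcal N$;*

(b) *for $x\in\bar{\mathcal N}$ and $J(x)=\{i:l_i+\sigma<g_i(x)<u_i-\sigma\}$,*

$$\|\nabla g(x)\zeta\|^2+\|\zeta_{J(x)}\|^2\ge\kappa\|\zeta\|^2\quad\text{for all }\zeta\in\mathbb R^m,$$

*and in particular $\|\nabla v(x)\|^2\ge2\kappa v(x)$;*

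(c) *some homeomorphism of $\partial\mathcal F\times[0,1]$ onto $\bar{\mathcal N}\setminus\operatorname{int}\mathcal F$ sends $(x,0)$ to $x$ and $\partial\mathcal F\times\{1\}$ onto $\partial\mathcal N$.*

By (c), $\mathcal F$ is a deformation retract of $\mathcal N$, $\mathcal N\setminus\mathcal F\simeq\partial\mathcal F$, and $(\mathcal S,\mathcal F)$ has the homotopy extension property. Hence $\mathcal F$ is a deformation retract of $\mathcal S$ as soon as the inclusion is a weak homotopy equivalence [12, Corollary 0.20 and Theorem 4.5].

### The local terms

For $s>0$ let $\gamma=g(x)-\Pi(g(x)+s\lambda)$ and

$$\Psi(x,\lambda,s)=\lambda^\top\gamma+\frac{\|\gamma\|^2}{2s}=\min_{l\le\zeta\le u}\Big\{\lambda^\top(g(x)-\zeta)+\frac{\|g(x)-\zeta\|^2}{2s}\Big\}.$$

The equation $\gamma=0$ expresses feasibility together with the sign conditions on $\lambda$. The function $\Psi$ is $C^1$, and

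$$\Psi\le0\ \text{ if }x\in\mathcal F,\qquad \Psi\ge\frac{\|\rho\|^2}{4s}-s\|\lambda\|^2,\qquad\|\gamma-\rho\|\le s\|\lambda\|.\tag{2}$$

Put

$$D=\operatorname{diag}\big((g_i-l_i)(g_i-u_i)\big),\qquad M=\nabla g^\top\nabla g+D^2,\qquad\varphi=M\lambda+\nabla g^\top\nabla f.$$

By Proposition 2.1(b), $M$ is positive definite on $\bar{\mathcal N}$, so $\lambda(x)=-M^{-1}\nabla g^\top\nabla f$ is $C^1$ near $\bar{\mathcal N}$. With $p(\lambda)=1/(1+\|\lambda\|^2)$, define

$$L_b(x,\lambda;\epsilon)=f(x)+\Psi(x,\lambda,\epsilon p(\lambda))+\|\varphi\|^2,\qquad Z_\epsilon(x)=f(x)+\Psi(x,\lambda(x),\epsilon).$$

The first function is that of [6]. The second is a penalty function of the Glad–Polak type [11].

### The term $V(x,y)$

On $\mathcal N\times\mathbb R^k$ let $V_0(x,y)=v(x)+\frac12\|y\|^2$.

**Definition 2.2.** A *penalty term* is a $C^1$ function $V:\mathcal S\times\mathbb R^k\to[0,\infty)$ with compact level sets such that, for some $\theta\in(0,\delta)$, the sets $\{V\le\theta\}$ and $\{V_0\le\theta\}$ coincide and $V=V_0$ on them. Its stationary points with $V>0$ are called *extra*.

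A penalty term does not involve $f$. Its extra stationary points satisfy $V>\theta$.

Take a smooth function $\chi$ equal to $1$ on $[0,\theta/2]$ and to $0$ on $[3\theta/4,\infty)$. Our first merit function is

$$P_\epsilon(x,y)=\frac{V(x,y)}{\epsilon}+\chi(V(x,y))\Big(Z_\epsilon(x)-\frac{v(x)}{\epsilon}\Big).\tag{3}$$

When $k=m$, we choose $r>0$, put $\hat V(x,\lambda)=V(x,\lambda/r)$, and also define

$$G_\epsilon(x,\lambda)=\chi(\hat V)\,L_b(x,\lambda;\epsilon)+\epsilon^{-2}\max\{\hat V-\theta/4,0\}^2.\tag{4}$$

Products with $\chi$ are taken to be zero where $\chi$ vanishes. Both functions are $C^1$ and have compact level sets.

## 3. Preliminary properties

Fix $R>\max_{\bar{\mathcal N}}\|\lambda(x)\|$. In this section $E_\epsilon$ stands for either of two functions:

- $Z_\epsilon$ on $\mathcal O=\mathcal N$, with $s=\epsilon$ and $\lambda=\lambda(x)$;
- $L_b$ on $\mathcal O=\mathcal N\times\{\|\lambda\|<R\}$, with $s=\epsilon p(\lambda)$.

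Writing $a=\nabla_xL+\nabla g\,\gamma/s$, we have

$$\nabla Z_\epsilon=a+\nabla\lambda(x)\gamma,\qquad\nabla_xL_b=a+2(\nabla_x\varphi)\varphi,\qquad\nabla_\lambda L_b=\gamma+\frac{\|\gamma\|^2}{\epsilon}\lambda+2M\varphi.\tag{5}$$

In both cases

$$\partial_\epsilon E_\epsilon=-\|\gamma\|^2/(2\epsilon s).\tag{6}$$

The first estimate is a variant of Proposition A.1 of [6].

**Proposition 3.1.** *There are $C,\bar\epsilon>0$ such that $\|\gamma\|\le C\epsilon\|\nabla E_\epsilon\|$ on $\mathcal O$ for all $\epsilon\in(0,\bar\epsilon]$.*

**Proof:** The definitions give

$$s(\nabla g^\top a-\varphi)=\nabla g^\top\nabla g\,\gamma-sD^2\lambda.$$

If $l_i<g_i+s\lambda_i<u_i$, then $-s\lambda_i=\gamma_i$. When $\epsilon R\le\sigma$, this covers all $i\in J(x)$. For the other indices $\gamma_i$ is one of the two factors of $D_{ii}$, so $|sD_{ii}^2\lambda_i|\le C\epsilon|\gamma_i|$.

The right-hand side is therefore $(\nabla g^\top\nabla g+\tilde D^2)\gamma+O(\epsilon\|\gamma\|)$, where $\tilde D$ is diagonal and $|\tilde D_{ii}|\ge\sigma^2$ for $i\in J(x)$. This matrix is uniformly positive definite by Proposition 2.1(b). Thus, for small $\epsilon$,

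$$\|\gamma\|\le C\epsilon(\|a\|+\|\varphi\|).$$

For $Z_\epsilon$ we have $\varphi=0$ and $\|a\|\le\|\nabla Z_\epsilon\|+C\|\gamma\|$, which proves the claim.

For $L_b$ we obtain $\|\gamma\|\le C\epsilon(\|\nabla_xL_b\|+\|\varphi\|)$, with $\varphi$ bounded. This settles the case $\|\nabla L_b\|\ge1$. Otherwise $\|\gamma\|\le C\epsilon$, and (5) gives $\|\varphi\|\le C(\|\nabla_\lambda L_b\|+\|\gamma\|)$. Substituting and decreasing $\bar\epsilon$ completes the proof. □

The next result has one threshold for all local solutions, isolated or not.

**Proposition 3.2.** *For $\epsilon\in(0,\bar\epsilon]$, the stationary points of $E_\epsilon$ in $\mathcal O$ are the KKT points (for $Z_\epsilon$) or the KKT pairs (for $L_b$), and $E_\epsilon=f$ there. Such a point is a local minimizer if and only if its $x$-component is a local solution of* (P).

**Proof:** At a stationary point $\gamma=0$ by Proposition 3.1. Then (5) gives $\varphi=0$ and $\nabla_xL=0$. Conversely, at a KKT pair $\gamma$, $\nabla_xL$ and $D\lambda$ vanish. Hence $\varphi=0$ and $\lambda=\lambda(x)$, the gradients (5) vanish, and $E_\epsilon=f$.

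For feasible $x$, both $Z_\epsilon(x)$ and $L_b(x,\lambda(x);\epsilon)$ are at most $f(x)$. So local minimizers give local solutions.

Now let $\bar x$ be a local solution and $\bar z\in\mathcal O$ the corresponding stationary point. Choose a closed ball $B\subset\mathcal O$ with center $\bar z$ and radius $\varrho$ such that $f\ge f(\bar x)$ at feasible points within distance $\varrho$ of $\bar x$. By (6) and Proposition 3.1,

$$-\partial_eE_e\le C_1\|\nabla E_e\|^2\qquad\text{for }0<e\le\bar\epsilon.$$

Starting near $\bar z$, follow any solution of

$$\dot z(t)=-(C_1+1)\nabla E_{\epsilon-t}(z(t)),\qquad0\le t<\epsilon.$$

While it stays in $B$,

$$\frac{d}{dt}E_{\epsilon-t}(z(t))\le-\|\nabla E_{\epsilon-t}(z(t))\|^2.$$

By (2) the functions $E_e$ are uniformly bounded below on $B$. Hence $\int\|\dot z\|^2dt\le C_2$, with $C_2$ independent of $z(0)\in B$.

Choose $\epsilon_1\in(0,\epsilon)$ with $\sqrt{C_2\epsilon_1}\le\varrho/3$. After time $\epsilon-\epsilon_1$ the curve travels at most $\varrho/3$. Before that time (5) gives $\|\dot z\|\le C_3\|z-\bar z\|$, with $C_3$ depending on $\epsilon_1$, because $\nabla_xL$, $\gamma$ and $\varphi$ are Lipschitz on $B$ and vanish at $\bar z$. By Gronwall's inequality, if $z(0)$ is close enough to $\bar z$, the curve stays in $B$ and converges as $t\to\epsilon$.

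By (2), the $x$-component $x^*$ of the limit is feasible and $f(x^*)\le E_\epsilon(z(0))$. Thus $E_\epsilon(z(0))\ge f(\bar x)=E_\epsilon(\bar z)$. □

## 4. First order analysis

We now show that global exactness of (3) and (4) depends on the penalty term alone.

**Proposition 4.1.** *Let $V$ be a penalty term. For small $\epsilon$, the stationary points of $P_\epsilon$ are the points $(x,0)$ with $x$ a KKT point, together with the extra stationary points of $V$. The former satisfy* (E1) *and* (E2). *Near the latter $P_\epsilon=V/\epsilon$, and none of them is a global minimizer.*

**Proof:** Where $V<\theta/2$ we have $P_\epsilon=Z_\epsilon(x)+\|y\|^2/(2\epsilon)$, and Proposition 3.2 applies.

By (2) and (5), $Z_\epsilon-v/\epsilon$ and its gradient are bounded on $\bar{\mathcal N}$ uniformly in $\epsilon$. So on the compact set $\{\theta/2\le V\le\theta\}$ we have $\nabla P_\epsilon=\nabla V/\epsilon+O(1)\ne0$ for small $\epsilon$.

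Where $V>\theta$, we have $P_\epsilon=V/\epsilon>\max_{\mathcal F}f$ for small $\epsilon$. Finally, $P_\epsilon$ attains its minimum at a stationary point. Its minimum is therefore the least value of $f$ at a KKT point, which is the optimal value of (P). □

**Proposition 4.2.** *Let $V$ be a penalty term with $k=m$ and no extra stationary point. If $r$ is large and then $\epsilon$ is small, $G_\epsilon$ is globally exact. Its stationary points are the KKT pairs, and it equals $L_b$ near them.*

**Proof:** For large $r$ all KKT pairs lie in $\{\hat V<\theta/4\}$. There $G_\epsilon=L_b$, and Proposition 3.2 applies with $R$ large enough.

Suppose $\theta/4\le\hat V\le\theta/2$. Then $\nabla G_\epsilon=\nabla L_b+\mu\nabla\hat V$ with $\mu\ge0$, and either $\|\lambda\|^2\ge r^2\theta/4$ or $v\ge\theta/8$.

In the first case, (5) and the bound $\|\gamma\|\le\|\rho\|+\epsilon$ give

$$\lambda^\top\nabla_\lambda G_\epsilon\ge2\|M\lambda\|^2-C\|\lambda\|,$$

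with $C$ independent of $r$ and of $\epsilon\le1$. This is positive if $r$ is large. Fix such an $r$.

In the second case, (2) and (5) give $\nabla_xG_\epsilon=(1/s+\mu)\nabla v+O(1)$. This is nonzero for small $\epsilon$, by Proposition 2.1(b).

On $\{\theta/2\le\hat V\le\theta\}$ the gradient of the first term of (4) is $O(1/\epsilon)$, while that of the second has norm at least a positive multiple of $\epsilon^{-2}$. Where $\hat V>\theta$ only the second term remains, and its gradient is nonzero. Global minimizers are treated as in Proposition 4.1. □

## 5. Topological analysis

We use the deformation lemma in the following form (compare [3]).

**Lemma 5.1.** *Let $P$ be locally Lipschitz on an open set and let $I$ be an interval. Suppose that $P^{-1}(I)$ contains no stationary point and that compact subsets of $I$ have compact preimages. Then, for $c\in I$, there is a homeomorphism $P^{-1}(c)\times I\to P^{-1}(I)$ that sends $(z,c)$ to $z$ and turns $P$ into the second coordinate.*

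**Proof:** The Clarke subdifferential $\partial P$ is upper semicontinuous, with compact convex values. A partition of unity therefore gives a smooth vector field $\xi$ on the set of nonstationary points with $\xi^\top\zeta>1$ for all $\zeta\in\partial P$. Along its orbits $P$ increases at rate at least one. By compactness, each orbit that meets $P^{-1}(I)$ crosses every level in $I$ exactly once, at a time that depends continuously on the initial point and the level. □

### Necessary conditions

In the next two proofs, $c$ is a number larger than both $\max_{\mathcal F}f$ and the bound in (F1).

**Proposition 5.2.** *If some objective has an admissible family, then $\mathcal F$ is a deformation retract of $\mathcal S$.*

**Proof:** Let $\omega$ map a closed disc of any dimension continuously into $\mathcal S$, and its boundary into $\mathcal F$. It suffices to deform $\omega$ into $\mathcal F$ while keeping the boundary fixed.

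Extend the map $y$ of (F1) continuously to $\mathcal S$, and let $\mathcal K$ be the image of $(\omega,y\circ\omega)$. Choose $\epsilon$ so that (F3) holds for $\mathcal K$ and $\{P_\epsilon\le c\}\subset\mathcal N\times\mathbb R^k$. No stationary value lies in $[c,\max_{\mathcal K}P_\epsilon]$. Lemma 5.1 therefore deforms $(\omega,y\circ\omega)$ into $\{P_\epsilon\le c\}$. The boundary already lies in this set and does not move. Project onto $\mathcal S$, and then deform $\mathcal N$ onto $\mathcal F$. □

**Proposition 5.3.** *Let $\mathcal S=\mathbb R^n$, $n\ge3$. If some objective has an admissible family with $k=0$, then $\partial\mathcal F$ is simply connected.*

**Proof:** Let $\omega$ map a sphere of dimension $0$ or $1$ continuously into $\mathcal N\setminus\mathcal F$. We must extend it to the disc, with values in $\mathcal N\setminus\mathcal F$.

Fix a closed ball $\mathcal K$ whose interior contains $\bar{\mathcal N}$. Fix $\epsilon_0$ such that (F3) holds for $\mathcal K$ and $\Omega=\{P_{\epsilon_0}\le c\}\subset\mathcal N$. Lemma 5.1 gives a retraction $\mathcal K\to\Omega$ that sends points outside $\Omega$ to the level $c$. Since $P_{\epsilon_0}<c$ on $\mathcal F$, it retracts $\mathcal K\setminus\mathcal F$ onto $\Omega\setminus\mathcal F$.

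The set $\Omega$ is a neighborhood of $\mathcal F$. By Proposition 2.1(c), we may assume that $\omega$ takes values in $\Omega\setminus\mathcal F$. It is then enough to extend $\omega$ in $\mathcal K\setminus\mathcal F$. By radial retraction onto $\mathcal K$, an extension in $\mathbb R^n\setminus\mathcal F$ will do.

Choose $\epsilon$ such that (F3) holds for $\mathcal K$ and $P_\epsilon>c$ on the image of $\omega$. Lemma 5.1 pushes $\omega$, without meeting $\mathcal F$, up to the level $\max_{\mathcal K}P_\epsilon$. This level misses $\operatorname{int}\mathcal K$, because an interior maximizer would be stationary. Since $\mathbb R^n\setminus\operatorname{int}\mathcal K$ is simply connected, the extension exists. □

### Construction of penalty terms

Write

$$Y=\mathcal S\times\mathbb R^k,\qquad\mathcal F_0=\mathcal F\times\{0\},\qquad\mathcal T=\{V_0<\delta\}\subset\mathcal N\times\mathbb R^k.$$

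The map $V_0:\mathcal T\to[0,\delta)$ is proper and has no stationary point outside $\mathcal F_0$. Mollify it slightly, using a cutoff supported in $\{\delta/3<V_0<2\delta/3\}$. We obtain a $C^1$ function $V_1$ with the same two properties. It is $C^\infty$ near its level $\delta/2$ and exceeds $\delta/4$ wherever it differs from $V_0$. Put

$$\mathcal B=\{V_1\le\delta/2\},\qquad\Sigma=\partial\mathcal B,\qquad\mathcal W=Y\setminus\operatorname{int}\mathcal B.$$

These are smooth manifolds. By Lemma 5.1, the inclusions

$$\mathcal B\subset\mathcal T,\qquad\Sigma\subset\mathcal T\setminus\mathcal F_0,\qquad\mathcal W\subset Y\setminus\mathcal F_0\tag{7}$$

are homotopy equivalences. In particular $\mathcal B\simeq\mathcal F$.

**Lemma 5.4.** *Let $\tau:\mathcal W\to[0,\infty)$ be smooth and proper, with $\tau^{-1}(0)=\Sigma$ and $\nabla\tau\ne0$ on $\Sigma$. Then there is a penalty term whose extra stationary points are the stationary points of $\tau$. Near them it is a smooth function of $\tau$ with positive derivative.*

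**Proof:** On $\Sigma$, both $\nabla V_1$ and $\nabla\tau$ are positive multiples of the outer normal of $\mathcal B$. Hence $\nabla V_1^\top\nabla\tau>0$ on a shell $\{\delta/2\le V_1\le\delta'\}$, for some $\delta'\in(\delta/2,\delta)$.

Let $\alpha$ be a smooth function that is the identity up to $\delta/2$, has positive derivative below $\delta'$, and is constant from $\delta'$ on. Let $\beta(t)=te^{-1/t}$ for $t>0$, with $\beta(0)=0$. Set

$$V=\alpha(V_1)+\beta(\tau),$$

extending the first summand by a constant outside $\mathcal T$ and the second by zero on $\mathcal B$. The two gradients cannot cancel in the shell. So $V$ has the required properties, with $\theta=\delta/4$. □

If $\mathcal W$ is diffeomorphic to $\Sigma\times[0,\infty)$, we can take the second coordinate as $\tau$, and there is no extra stationary point. We recognize such products by the following case of the open collar theorem.

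**Lemma 5.5** (Siebenmann [25]). *Let $W$ be a connected noncompact smooth manifold of dimension at least five, with compact boundary. Suppose that:*

(i) *the inclusion $\partial W\subset W$ is a homotopy equivalence;*

(ii) *every compact subset of $W$ lies in a compact set whose complement $U$ is connected and such that $\pi_1(U)\to\pi_1(W)$ is an isomorphism.*

*Then $W$ is diffeomorphic to $\partial W\times[0,\infty)$.*

The key fact is that, for a deformation retract, a single multiplier forces both hypotheses, however irregular $\partial\mathcal S$ may be. The proof is in Appendix A.2.

**Proposition 5.6.** *Let $\mathcal F$ be a deformation retract of $\mathcal S$, and let $k\ge1$ and $n+k\ge5$. Then $\mathcal W$ is diffeomorphic to $\Sigma\times[0,\infty)$. Consequently there is a penalty term without extra stationary points.*

## 6. Global exactness results

We can now state the main result.

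**Theorem 6.1.** *Under* H1 *and* H2 *the following are equivalent.*

(a) *$\mathcal F$ is a deformation retract of $\mathcal S$.*

(b) *For every $k\ge\max\{1,5-n\}$ there is a penalty term such that, for every $C^2$ objective, the $C^1$ function* (3) *is globally exact for all small $\epsilon$.*

(c) *For some $k$, the objective $f=0$ has a globally exact merit function.*

(d) *For some $k$, some objective has an admissible family.*

**Proof:** Propositions 5.6 and 4.1 show that (a) implies (b). Clearly (b) implies (c), and Proposition 5.2 shows that (d) implies (a).

Let $P$ be as in (c). Every feasible point is a KKT point for $f=0$. By (E1), $\min P=0$, and the stationary set is the compact set $\{P=0\}$. This set is the graph of a map $y:\mathcal F\to\mathbb R^k$, which is continuous by compactness. The family $P/\epsilon$ is then admissible, with the same $k$. □

Propositions 5.6 and 4.2 show that the KKT multipliers themselves can serve as the auxiliary variables.

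**Theorem 6.2.** *Assume* H1, H2 *and $n+m\ge5$, and let $\mathcal F$ be a deformation retract of $\mathcal S$. Every $C^2$ objective has a globally exact $C^1$ merit function of the form* (4) *on $\mathcal S\times\mathbb R^m$. Its stationary points are the KKT pairs, and it coincides with $L_b$ near them.*

### The least number of multipliers

Let $k^*$ be the least $k$ for which every objective has a globally exact merit function, with $k^*=\infty$ if there is no such $k$. An open convex set is diffeomorphic to $\mathbb R^n$, and Definitions 1.1 and 1.2 are invariant under smooth changes of the variable $x$. In the proofs for convex $\mathcal S$ we may therefore take $\mathcal S=\mathbb R^n$.

**Theorem 6.3.** *Assume* H1 *and* H2, *and let $\mathcal S$ be convex and $n\ge3$. Then*

$$k^*=\begin{cases}0&\text{if $\mathcal F$ is contractible and $\partial\mathcal F$ is simply connected,}\\1&\text{if $\mathcal F$ is contractible and $\partial\mathcal F$ is not simply connected,}\\\infty&\text{if $\mathcal F$ is not contractible.}\end{cases}$$

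*The finite values are attained by $C^1$ functions. For $k<k^*$ no objective has an admissible family.*

**Proof:** The set $\mathcal F$ is a deformation retract of $\mathbb R^n$ exactly when it is contractible. The lower bounds follow from Propositions 5.2 and 5.3 and the last paragraph of the proof of Theorem 6.1.

Let $\mathcal F$ be contractible, and form $\mathcal B,\Sigma,\mathcal W$ with $k=0$. By (7), $\mathcal B$ is contractible and $\Sigma\simeq\partial\mathcal F$. By Lefschetz duality $\Sigma$ is a homology sphere, so it is a sphere if $n=3$. The second case therefore requires $n\ge4$, and Theorem 6.1 gives $k^*\le1$.

Suppose that $\Sigma$ is simply connected. By Lemma 5.4 and Proposition 4.1, it suffices to show that $\mathcal W$ is diffeomorphic to $\Sigma\times[0,\infty)$.

Let $n\ge5$. Van Kampen's theorem shows that $\mathcal W$ is simply connected, and excision gives $H_*(\mathcal W,\Sigma)=H_*(\mathbb R^n,\mathcal B)=0$. So $\Sigma\subset\mathcal W$ is a homotopy equivalence. Lemma 5.5 applies, with $U$ the exterior of a large ball.

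Let $n=3$ or $4$. Then $\Sigma$ is diffeomorphic to $S^{n-1}$, by Perelman's theorem [20] when $n=4$. The theorem of Mazur and Morse [15, 21] states that each closed region bounded by a smoothly embedded $S^{n-1}$ in $S^n$, with one interior point removed, is diffeomorphic to $S^{n-1}\times[0,\infty)$. Apply it to the region containing the point at infinity. □

**Proposition 6.4.** *For every $n\ge4$ there are a polynomial $g:\mathbb R^n\to\mathbb R$ and bounds $l<u$ for which* H1 *and* H2 *hold, with $\mathcal S=\mathbb R^n$, and $k^*=1$.*

**Proof:** There is a compact contractible smooth $n$-dimensional submanifold $\mathcal C\subset\mathbb R^n$ whose boundary is not simply connected. For $n=4$ take Mazur's manifold [16], whose double is $S^4$.

For $n\ge5$ use Newman's construction [23]. Embed in $S^n$ the presentation complex of $\langle a,b\mid a^5=b^3=(ab)^2\rangle$, which is acyclic and has a fundamental group of order 120. Let $\mathcal C$ be the closed complement of a smooth regular neighborhood. It is acyclic by Alexander duality. By general position it is simply connected and $\pi_1(\partial\mathcal C)$ is the given group.

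Write $\mathcal C=\{h\le0\}$, where $h$ is smooth, has $0$ as a regular value, and equals $1$ for $\|x\|\ge\varrho$. Approximate $h$ in $C^1$ on $\{\|x\|\le2\varrho\}$ by a polynomial, and add $(\|x\|^2/2\varrho^2)^j$ with $j$ large. The resulting polynomial $g$ is positive for $\|x\|\ge\varrho$ and $C^1$-close to $h$ elsewhere. So $0$ is a regular value of $g$, and $\{g\le0\}$ is diffeomorphic to $\mathcal C$. Take $u=0$ and $l<\min g$. □

For this constraint Theorem 6.2 gives a globally exact augmented Lagrangian for every objective. By contrast, every family of penalty functions of $x$ alone that satisfies (F1) and (F2) violates (F3).

The distinction cannot appear under the hypotheses of [6] that include (1). There $v$ is itself a penalty term with $k=0$ and no extra stationary point.

### The least number of spurious stationary points

Call a $C^1$ merit function *exact up to $N$ points* if (E1) and (E2) hold once $N$ stationary points are set aside. We require that none of these be a global minimizer and that the function be $C^\infty$ near each of them, with nonsingular Hessian.

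Let $b_j$ be the rank of the reduced homology group $\tilde H_j(\mathcal F;\mathbb Z)$, and $t_j$ the least number of generators of its torsion subgroup. Let $w$ be the least number of elements that normally generate the free product of the fundamental groups of the components of $\mathcal F$. Put

$$\nu=b_0+2w-b_1+\sum_{j\ge2}(b_j+2t_j).$$

**Theorem 6.5.** *Assume* H1 *and* H2, *and let $\mathcal S$ be convex.*

(a) *If $k\ge2$ and $n+k\ge6$, every $C^2$ objective has a merit function with $k$ multipliers that is exact up to $\nu$ points, none of which is a local minimizer.*

(b) *For $f=0$, no merit function, with any number of multipliers, is exact up to fewer than $\nu$ points.*

The proof is in Appendix A.3. For example, the magnitude constraints $1\le x_{2i-1}^2+x_{2i}^2\le4$, $i=1,\dots,m$, define a subset of $\mathbb R^{2m}$ that is homotopy equivalent to a torus. Here $\nu=2^m-1$.

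### The absence of a general formula

For polynomial data, conditions such as (1) can be checked by quantifier elimination. The exact criterion cannot.

**Proposition 6.6.** *Consider the instances with $\mathcal S=\mathbb R^{11}$, one polynomial constraint and rational data that satisfy* H1 *and* H2.

(a) *No algorithm decides whether the conditions of Theorem 6.1 hold.*

(b) *No algorithm halts on all these instances and returns a semialgebraic family of functions, described with rational coefficients, that contains a globally exact $C^1$ merit function for $f=0$ whenever one exists.*

**Proof:** By a theorem of Novikov, contractibility of finite simplicial complexes of dimension at most five is undecidable; see the appendix of [28]. Such a complex embeds in $\mathbb R^{11}$ and has a smooth regular neighborhood. The approximation used in Proposition 6.4 gives an instance whose feasible set is homotopy equivalent to the complex.

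Such an instance can be found by enumeration. Indeed, H1 and H2 are decidable and compact semialgebraic sets can be triangulated effectively [1]. Moreover, a homotopy equivalence of finite complexes has a finite certificate, by simplicial approximation. This proves (a).

Whether a given semialgebraic family contains a globally exact $C^1$ merit function for $f=0$ is a first order statement over the reals, and so is decidable. Thus (b) follows from (a). □

## A. Appendix

### A.1. Proof of Proposition 2.1

The inequality in (b) holds on some compact neighborhood $\mathcal C\subset\mathcal S$ of $\mathcal F$, for suitable $\sigma$ and $\kappa$. Otherwise, letting $\sigma$, $\kappa$ and the distance from $\mathcal F$ tend to zero, we would obtain $x\in\mathcal F$ and a unit vector $\zeta$, supported on the active indices, with $\nabla g(x)\zeta=0$. This contradicts H2.

Choose $0<\delta<\min_{\partial\mathcal C}v$ and let $\mathcal N=\{x\in\mathcal C:v(x)<\delta\}$. This gives (a) and (b); the bound on $\nabla v$ is the case $\zeta=\rho(x)$.

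On $\mathcal C$ the gradients of the active or violated constraints are independent. A partition of unity gives a smooth vector field $\xi$ such that, on $\mathcal C$,

$$\nabla g_i^\top\xi>1\ \text{ where }g_i\ge u_i,\qquad\nabla g_i^\top\xi<-1\ \text{ where }g_i\le l_i.$$

Let $\phi_t$ be its flow. The forward orbit of $x\in\partial\mathcal F$ becomes infeasible at once, and its violations grow at rate at least one. It reaches the level $v=\delta$ transversally, at a time $T(x)$ that is continuous in $x$.

Along a backward orbit in $\bar{\mathcal N}$, violations shrink at rate at least one and no new violation appears. So every infeasible point of $\bar{\mathcal N}$ lies on exactly one of these forward segments. The map $(x,t)\mapsto\phi_{tT(x)}(x)$ is thus a continuous bijection between the compact sets in (c), hence a homeomorphism. □

### A.2. Proof of Proposition 5.6

Every component of $\mathcal S$ meets the compact set $\mathcal F$, so there are finitely many. Treating them separately, we may assume that $\mathcal S$ is connected.

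Write $Y=X\times\mathbb R$, with $X=\mathcal S\times\mathbb R^{k-1}$, and $\mathcal F_0=F\times\{0\}$. Then

$$\mathcal T=\{(z,t):z\in X_0,\ |t|<e(z)\},$$

where $X_0$ is an open neighborhood of $F$ and $e$ is positive and continuous. The set $F$ is a deformation retract of both $X_0$ and $X$. We verify the hypotheses of Lemma 5.5.

*Step 1: hypothesis* (i). By (7), it suffices to show that $\mathcal T\setminus\mathcal F_0\subset Y\setminus\mathcal F_0$ is a homotopy equivalence. Put

$$O=(X_0\times\mathbb R)\setminus\mathcal F_0,\qquad U^+=Y\setminus(F\times(-\infty,0]).$$

Moving $t$ linearly to $e(z)t/(1+|t|)$ shows that $\mathcal T\setminus\mathcal F_0\subset O$ is a homotopy equivalence.

Moving $t$ linearly to $1$ deforms $U^+$ onto $X\times\{1\}$ and $U^+\cap O$ onto $X_0\times\{1\}$. So $U^+\cap O\subset U^+$ is a homotopy equivalence. By the gluing theorem for open covers [12, Section 4.G], so is $O\subset O\cup U^+=Y\setminus\mathcal F_0$.

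*Step 2: components in the universal cover.* No component $A$ of $X\setminus F$ is relatively compact in $X$. Otherwise the retraction onto $F$ would be the identity on $\partial A$ and would omit every point of $A$, which the Brouwer degree forbids.

Let $K\subset X$ be a compact smooth submanifold of full dimension, with $F\subset\operatorname{int}K$. Adding to $K$ the relatively compact components of its complement, we may assume that there are none. Such sets $K$ exhaust $X$.

Let $q:\tilde X\to X$ be the universal cover. We claim that each component of $q^{-1}(X\setminus F)$ contains exactly one component of $q^{-1}(X\setminus K)$. It contains at least one, because its projection is not relatively compact.

Suppose that it contains two, $A$ and $A'$. The boundary $\Gamma$ of $A$ is a union of components of $q^{-1}(\partial K)$. It is a properly embedded hypersurface, with $A$ on exactly one side.

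Lift the deformation of $X$ onto $F$ to a homotopy $\tilde H_t$ of $\tilde X$ that starts at the identity. The lift commutes with deck transformations and $\partial K$ is compact. Hence its restriction to $\Gamma\times[0,1]$ is proper, and its image lies over a compact set $K'\subset X$.

Neither $q(A)$ nor $q(A')$ is contained in $K'$. Choose points of $A$ and $A'$ outside $q^{-1}(K')$, and join them by a path in $q^{-1}(X\setminus F)$. The proper homotopy $\tilde H_t|_\Gamma$ avoids the endpoints, so its mod 2 intersection number with the path does not depend on $t$. At $t=0$ this number is one, since the path starts in $A$ and ends outside $\bar A$. At $t=1$ it is zero, since $\tilde H_1(\Gamma)\subset q^{-1}(F)$. This contradiction proves the claim.

The resulting bijection of components commutes with deck transformations. Comparing orbits, the components of $X\setminus K$ and $X\setminus F$ correspond bijectively. Comparing stabilizers, the fundamental groups of corresponding components have the same image in $\pi_1(X)$.

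*Step 3: hypothesis* (ii). Take $K$ and $T$ so large that $\mathcal B\subset K\times[-T,T]$, and put $U=Y\setminus(K\times[-T,T])$. This set is the union of

$$Y\setminus(K\times(-\infty,T])\qquad\text{and}\qquad Y\setminus(K\times[-T,\infty)).$$

Each of these projects onto $X$ by a homotopy equivalence, and their intersection is $(X\setminus K)\times\mathbb R$. In particular $U$ is connected. The set $Y\setminus\mathcal F_0$ has the same description, with $F$ and $0$ in place of $K$ and $T$.

Choose a base point in each component of $X\setminus K$, and apply van Kampen's theorem for groupoids [2]. The fundamental groupoid of $U$ on these points consists of two copies of that of $X$, amalgamated along the image of that of $X\setminus K$. For $Y\setminus\mathcal F_0$ the amalgamation is along the image of that of $X\setminus F$. By Step 2 the two images coincide. Hence $\pi_1(U)\to\pi_1(Y\setminus\mathcal F_0)$ is an isomorphism, and by (7) so is $\pi_1(U)\to\pi_1(\mathcal W)$.

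Lemmas 5.5 and 5.4 now give the result. □

### A.3. Proof of Theorem 6.5

We use the correspondence between handles and nondegenerate stationary points [19], and the following theorem of Smale [26] (see also [24]).

*Let $W$ be a compact smooth cobordism of dimension at least six from $\Sigma_0$ to $\Sigma_1$, all three being simply connected. Let $H_j(W,\Sigma_0;\mathbb Z)$ have rank $\beta_j$, and let its torsion subgroup need $\tau_j$ generators. Then the cobordism has a Morse function with exactly $\beta_j+\tau_j+\tau_{j-1}$ stationary points of each index $j$.*

*Point* (a). Let $A$ be either a component of $\mathcal N$ or the whole of $\mathbb R^n$. Since $k\ge2$, general position shows that $(A\times\mathbb R^k)\setminus\mathcal F_0$ is connected and that its fundamental group is a quotient of $\pi_1(A\times(\mathbb R^k\setminus\{0\}))$. A loop in the second factor contracts over an infeasible point of $A$. So the projection onto $A$ induces an isomorphism of fundamental groups.

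By (7), $\mathcal W$ is therefore simply connected. Moreover $\Sigma\subset\mathcal B$ is bijective on components and on their fundamental groups.

Join the components of $\mathcal B$ by $b_0$ disjoint thickened arcs in $\mathcal W$. The fundamental group of the new boundary is the free product that defines $w$. Represent $w$ normal generators by disjoint embedded circles. Since $n+k\ge6$, general position shows that the complement is still simply connected and that these circles bound disjoint embedded discs in it. Thicken the discs.

We obtain a manifold $\mathcal B'$ that is simply connected, as are its boundary and its complement. The exact sequence of the attachments gives

$$H_2(\mathcal B')\cong H_2(\mathcal F)\oplus\mathbb Z^{w-b_1},\qquad H_j(\mathcal B')\cong H_j(\mathcal F)\quad(j>2).$$

The region $W$ between $\partial\mathcal B'$ and a large sphere satisfies $H_{j+1}(W,\partial\mathcal B')\cong\tilde H_j(\mathcal B')$. Smale's theorem gives a Morse function on $W$ with

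$$w-b_1+\sum_{j\ge2}(b_j+2t_j)$$

stationary points, none of index zero. Add the $b_0+w$ handles above, and continue radially outside the sphere. This gives a proper Morse function $\tau$ on $\mathcal W$ with $\nu$ stationary points, all of positive index. Lemma 5.4 and Proposition 4.1 complete the proof of (a).

*Point* (b). Let $P$ be exact up to $N$ points for $f=0$. Its set of minimizers $\mathcal Z=\{P=0\}$ is the graph of a continuous map on $\mathcal F$. For small $c>0$, the set $\Omega_c=\{P\le c\}$ contains no other stationary point.

By Proposition 2.1(c), some neighborhood $U\subset\Omega_c$ of $\mathcal Z$ has $\mathcal Z$ as a deformation retract. Choose $c'\in(0,c)$ with $\Omega_{c'}\subset U$. In the chain

$$\mathcal Z\subset\Omega_{c'}\subset U\subset\Omega_c,$$

both composites of two consecutive inclusions are homotopy equivalences. Hence all the inclusions are, and $\Omega_c\simeq\mathcal F$.

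By Morse theory, after smoothing $P$ away from its stationary points, a contractible space arises from $\mathcal F$ by attaching $N$ cells. Let $c_j$ of them have dimension $j$. The cells of dimension at most one produce a connected space whose fundamental group maps onto the free product that defines $w$. The two-dimensional cells must kill this group, so $c_2\ge w$.

The relative cellular chain complex has homology $\tilde H_{j-1}(\mathcal F)$ in degree $j$. If $r_j$ is the rank of its boundary map from degree $j$, then

$$c_j=b_{j-1}+r_j+r_{j+1},\qquad r_{j+2}\ge t_j.$$

In particular $r_2+r_3\ge w-b_1$. Therefore

$$N=\sum_jb_j+2\sum_jr_j\ge\sum_jb_j+2(w-b_1)+2\sum_{j\ge2}t_j=\nu.\qquad\square$$
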